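# Percolation determines the entanglement cost of classical shadows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global Clifford measurements estimate every observable with variance proportional to its squared Frobenius norm. Cho, Oh, and Kim recently showed that a ring of overlapping $k$-qubit Clifford gates keeps this guarantee when $k2^{k/2}=\Omega(n)$, even if the circuit has a bounded number of disconnected components. We show that these two conditions are instances of one law, which holds in every geometry. Consider an arbitrary network of parties joined by Bell pairs, and erase each pair with probability $1/2$. The best variance attainable by local operations and classical communication is exponential in the mean number of clusters that remain, up to a shift of two Bell pairs per link. The lower bound holds for all measurements and unbiased estimators when nodes have at least logarithmic size, and extends to adaptive protocols when nodes are large. It rests on a deletion–contraction inequality for Gaussian tensor networks that is valid at every bond dimension. The same law governs ancilla-free two-layer circuits of arbitrary shape, where it suffices to invert the last layer. Consequently, both conditions of Cho, Oh, and Kim are necessary for any choice of gates. Moreover, $m$ parties attain the global Clifford scaling with $\frac12m\log_2m+O(m)$ Bell pairs per copy, and this number is optimal.

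## I. INTRODUCTION

Classical shadows convert measurements on single copies of a state $\rho$ into estimates of observables chosen afterwards [1]. Their benchmark is the global Clifford measurement, which gives an unbiased estimator $\hat o$ of $\operatorname{Tr}(O\rho)$ with

$$\operatorname{Var}[\hat o]\le C\,\|O_0\|_2^2\quad\text{for every state }\rho\text{ and Hermitian }O.\tag{1}$$

Here $O_0$ is the traceless part of $O$, and $C=3$. For a general measurement, we call the infimum of $C$ over all unbiased estimators its *Frobenius constant*.

A global Clifford unitary is highly entangling, and much work has sought cheaper substitutes [2,3]. Cho, Oh, and Kim [4] proved that being an approximate unitary design is neither necessary nor sufficient for a bounded Frobenius constant. They therefore analyzed one circuit directly: two staggered layers of random $k$-qubit Clifford gates on a ring of $n$ qubits. For even $k\ge8$, they obtained Eq. (1) with

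$$C=8e^{45x},\qquad x:=\frac{n}{k2^{k/2}}.\tag{2}$$

They also showed that $C$ stays bounded when the circuit consists of $\ell=O(1)$ disjoint rings.

The parameters $x$ and $\ell$ have a common interpretation. Neighboring gates share $k/2$ qubits. If each qubit is erased with probability $1/2$, an overlap disappears with probability $2^{-k/2}$, and the circuit falls into $\Theta(\ell+x)$ pieces on average. This suggests a question: does the number of pieces control the Frobenius constant in every geometry, and can any other choice of gates or estimator do better?

We show that the number of pieces gives both an upper and a lower bound. We use the following definitions.

**Definition 1 (Cluster statistics).** Let $G$ be a finite multigraph whose links $e$ have integer sizes $s_e\ge1$, and set $\chi_e=2^{s_e}$. Cut each link independently with probability $1/\chi_e$. Let $N$ be the number of resulting clusters, including isolated vertices, and define

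$$Z_q(G)=\mathbb E\,[q^N].$$

Let $\kappa_\theta(G)$ be the mean of $N$ when the cutting probability is changed to $\min\{1,\theta/\chi_e\}$.

Thus $Z_q$ is the Fortuin–Kasteleyn partition function [5]. Halving $\theta$ is equivalent to increasing every link size by one.

**Definition 2 (Network measurement).** Each vertex $v$ of a loopless $G$ is a node holding some of the qubits of $\rho$, with local dimension $D_v$. For each copy of $\rho$, link $e$ supplies $s_e$ Bell pairs to its endpoints. A network measurement is any protocol of local operations and classical communication (LOCC) with finitely many rounds and outcomes. Local ancillas and arbitrary shared randomness are allowed. We write $C(G)$ for the infimum of the Frobenius constant over such measurements.

Throughout, $d=2^n$, $\deg v=\sum_{e\ni v}s_e$, and

$$q_*=\frac{\sqrt\pi}{2},\qquad \eta=\sum_v\frac1{D_v}.$$

In a network of $m$ nodes, $\eta\le1$ once every node holds at least $\log_2m$ qubits.

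## II. RESULTS

### A. Guarantees and limitations on an arbitrary network

Our main result bounds the optimal variance on both sides by the same partition function.

**Theorem 1 (Percolation law).** For every network $G$,

$$\tfrac12e^{-\eta}\,Z_{q_*}(G)^{-2}-1\;\le\;C(G)\;\le\;Z_3(G).\tag{3}$$

In particular,

$$\tfrac12e^{-\eta}\,(4/\pi)^{\kappa_{3/4}(G)}-1\;\le\;C(G)\;\le\;3^{\kappa_3(G)}.\tag{4}$$

The upper bound is attained when each node performs one random Clifford measurement on its data qubits together with its halves of the Bell pairs.

The exponents in Eq. (4) differ by two Bell pairs per link. If $G^+$ is obtained by adding two pairs to every link, then $\kappa_3(G^+)=\kappa_{3/4}(G)$. Since $\ln3/\ln(4/\pi)<5$,

$$C(G^+)\le\big[2e^{\eta}\,(C(G)+1)\big]^5.$$

Thus, for bounded $\eta$, independent Clifford measurements on $G^+$ match the best LOCC protocol on $G$ up to a fixed power. They need no communication before the outcomes are collected.

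The lower bound uses GHZ-type states $(|a\rangle\pm|b\rangle)/\sqrt2$, where $a$ and $b$ are random product vectors. The sign is visible only through outcomes that overlap with both $a$ and $b$. A monotonicity argument reduces this overlap, for every LOCC protocol, to the first absolute moment of one random tensor network. The following inequality controls that moment.

**Proposition 1 (Gaussian networks).** Place a tensor with independent standard complex Gaussian entries at each vertex of a multigraph $G$. Contract along each link $e$ with bond dimension $\chi_e$ and weight $\chi_e^{-1/2}$, and call the resulting number $z_G$. Then

$$\mathbb E|z_G|\le Z_{q_*}(G).$$

For comparison, Wick's theorem gives $\mathbb E|z_G|^2=Z_1=1$ and $\mathbb E|z_G|^4=Z_2$. A large fourth moment may come from rare events, so it does not show that typical overlaps are small. Proposition 1 does.

The obstruction also survives adaptivity between copies.

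**Theorem 2 (Adaptive protocols).** Fix $G$, an integer $T$, and $\delta>0$, and let all $D_v$ be sufficiently large in terms of these. Suppose $T$ copies are measured one at a time by network measurements, each chosen using all earlier outcomes. Then there are two orthogonal pure states whose transcripts have total variation distance at most $TZ_{q_*}(G)^2+\delta$.

For large nodes, estimating the fidelity with a pure state announced after the measurements therefore takes $\Omega(Z_{q_*}^{-2})$ copies at constant error, even with biased estimators. By Theorem 1, $O(Z_3)$ copies suffice.

### B. Two-layer circuits and their post-processing

We now return to circuits without ancillas. A *two-layer layout* consists of two partitions of the qubits into blocks. One applies $U_1=\bigotimes_fU_f$ on the first partition and $U_2=\bigotimes_gU_g$ on the second, and then measures in the computational basis.

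The *overlap graph* $G$ has one vertex for each block, and a link of size $|f\cap g|$ whenever $f\cap g\neq\emptyset$. Here $D_v=2^{|v|}$, and $\eta$ sums over both layers. We use the estimator

$$\hat\rho=U_1^\dagger\Big[\bigotimes_g\big((D_g+1)\,U_g^\dagger|b_g\rangle\langle b_g|U_g-I\big)\Big]U_1.\tag{5}$$

**Theorem 3 (Arbitrary two-layer layouts).**

(i) For independent uniformly random Clifford blocks, $\hat\rho$ is unbiased and $\hat o=\operatorname{Tr}(O\hat\rho)$ satisfies Eq. (1) with $C=Z_{10}(G)\le10^{\kappa_{10}(G)}$.

(ii) For every joint distribution of the block unitaries, the Frobenius constant is at least $\frac12e^{-\eta}(4/\pi)^{\kappa_{1/4}(G)}-1$.

Reference [4] inverts the shadow channel of the whole circuit, using a matrix product operator tailored to the ring. Equation (5) inverts only the last layer, block by block, and is available in any geometry. On the ring, $\hat\rho$ has bond dimension at most $2^k$ between first-layer blocks. Observables given as matrix product operators of polynomial bond dimension can therefore still be evaluated efficiently when $k=O(\log n)$.

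### C. Applications

#### 1. Necessity of the ring conditions

**Corollary 1.** Consider the staggered layout of Ref. [4] on $\ell$ disjoint rings with $n$ qubits in total. Let $k\ge8$ be even, and let each ring have at least two blocks per layer. For every distribution of the gates, the Frobenius constant is at least

$$\tfrac12e^{(\ell+x)/13}-1.$$

For random Clifford gates, Eq. (5) achieves $C=3^\ell e^{5x}$. On a single ring it achieves $C=2+e^{5x}$.

Hence the Frobenius constant can be bounded if and only if $k2^{k/2}=\Omega(n)$ and $\ell=O(1)$. The single-ring constant improves on Eq. (2), and it tends to the global Clifford value $3$ as $x\to0$.

#### 2. The number of Bell pairs

**Corollary 2.** Consider $m$ nodes with $\eta\le1$. Every network with $bm/2$ Bell pairs in total satisfies

$$C(G)+1\ge\frac1{8e}\exp\!\big(m2^{-b}/12\big).$$

If $m\ge16$ is a perfect square and $b$ is a positive multiple of four, the square torus with $b/4$ pairs per link satisfies $C(G)\le3\exp(O(m2^{-b}))$.

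For such $m$, a bounded Frobenius constant therefore costs $\frac12m\log_2m\pm O(m)$ Bell pairs per copy, however many qubits the nodes hold. A cycle or a tree needs at least $m\log_2m-O(m)$, twice as many.

#### 3. Smaller blocks in two dimensions

**Corollary 3.** Tile a torus of $n$ qubits by square blocks of $k$ qubits and even side length, with at least four blocks in each direction. Shift the second layer diagonally by half a block. With random Clifford gates, Eq. (5) achieves $C=O(1)$ whenever $k2^k=\Omega(n)$.

This is asymptotically half the block size that Corollary 1 requires on a ring.

## III. DISCUSSION

Reference [4] showed that closeness to a unitary design does not characterize the Frobenius guarantee. Our results show that whether a geometry can support this guarantee is decided by its connectivity under random erasure.

Three gaps remain. First, the bounds in terms of $\kappa_\theta$ match only up to a constant shift of each link size. We do not know whether $\log(C(G)+1)=\Theta(\kappa_1(G))$ holds for all graphs with $\eta\le1$. When links are very small, Eq. (3) is more informative than Eq. (4). Second, our lower bounds lose a factor $e^{-\eta}$, and Theorem 2 requires large nodes. Adaptivity may help when nodes are small enough for their local states to be learned. Third, we treat only single-copy measurements with perfect Bell pairs.

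## Appendix A: Related work

**Shallow shadows.** Low-depth shadows were studied in Ref. [2], and two-layer circuits yield approximate designs [3]. The closest work is Ref. [4], which proves sufficiency on rings by transfer matrices. The same ensemble has since been used for minimax tomography [6] and for tomography with few settings [7]. Both assume $k2^{k/2}=\Omega(n)$ as a sufficient condition. Our results add a converse for all gates and estimators, and extend both directions to arbitrary graphs.

**Measurements on networks.** Products of local designs are known to incur a loss at most exponential in the number of parties, independently of the local dimensions [8]. Contraction estimates like Lemma 3 appear there and in Ref. [4]. Deriving LOCC monotonicity from concavity, as in Lemma 5, follows the idea of Ref. [9]. Entanglement percolation [10] concerns links that physically succeed or fail. Our links never fail, and percolation enters only the analysis.

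**Random tensor networks.** Integer moments of these networks are spin-model partition functions [11]. Replica arguments relate the $t$-th moment, in suitable limits, to a Potts model with $t!$ states [12]. Since $q_*=\Gamma(3/2)$, Proposition 1 is a rigorous one-sided version of that relation at $t=1/2$. The use of convexity to compare unit vectors with Gaussian vectors, as in Lemma 2, is standard [13].

## Appendix B: Preliminaries

### 1. Cluster statistics

Write $\chi^{-\mathbf 1\{\pi\ne\pi'\}}=\chi^{-1}+(1-\chi^{-1})\mathbf 1\{\pi=\pi'\}$ on every link and expand the product. For a label set $\mathcal L$ of size $q$, this gives [5]

$$\sum_{\pi\in\mathcal L^V}\prod_{e=uv}\chi_e^{-\mathbf 1\{\pi_u\ne\pi_v\}}=Z_q(G).\tag{B1}$$

We also use a standard coupling. Suppose each link $e$ is cut with conditional probability at most $p_e$, given all other links. Revealing the links one at a time embeds the cut set in an independent one with probabilities $p_e$. Since $N$ increases with the cut set, its mean is at most the mean in the independent model. The same holds with both inequalities reversed.

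**Lemma 1.** For every $q>0$, $Z_q\le q^{\kappa_q}$.

*Proof.* Let $\mathbb E_q$ be the expectation after reweighting by $q^N/Z_q$. Jensen's inequality gives $Z_q^{-1}=\mathbb E_q[q^{-N}]\ge q^{-\mathbb E_qN}$.

Under this measure, a link with $\varepsilon=1/\chi_e$ is cut with conditional probability either $\varepsilon$ or $q\varepsilon/(1-\varepsilon+q\varepsilon)$. For $q\ge1$, both are at most $\min\{1,q\varepsilon\}$, so $\mathbb E_qN\le\kappa_q$. For $q\le1$, both are at least $q\varepsilon$, so $\mathbb E_qN\ge\kappa_q$. In either case $q^{\mathbb E_qN}\le q^{\kappa_q}$. ∎

Equation (4) follows from Eq. (3), Lemma 1, and $q_*>3/4$.

### 2. Moments of local snapshots

Permutations act on copies of a register. Let $\tau=(23)$, $\zeta=(123)$, and $\mathcal L=\{\tau,\zeta,\zeta^{-1}\}$.

**Fact 1** [1,14]. Let $U$ be a uniformly random Clifford unitary on qubits of total dimension $Q$, and let $P=U^\dagger|b\rangle\langle b|U$. Then

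$$\mathbb E\sum_bP^{\otimes2}=\frac{I+(12)}{Q+1},\qquad\mathbb E\sum_bP^{\otimes3}=\frac{\sum_{\pi\in S_3}\pi}{(Q+1)(Q+2)}.$$

**Lemma 2 (Three labels suffice).** Measure each register $v$ of a state $\omega$ in an independent random Clifford basis, and let $\hat\omega=\bigotimes_v((Q_v+1)P_v-I)$. Then $\mathbb E\hat\omega=\omega$, and every Hermitian $A$ satisfies

$$\mathbb E\big[\operatorname{Tr}(A\hat\omega)^2\big]\le\sum_{\pi\in\mathcal L^V}\operatorname{Tr}\Big[\Big(\bigotimes_v\pi_v\Big)(\omega\otimes A\otimes A)\Big].$$

*Proof.* On one register, $\mathbb E\sum_bP\otimes((Q+1)P-I)=(12)$. Taking tensor products gives unbiasedness.

Replace each $Q_v+1$ by an independent Gamma variable $R_v$ of shape $Q_v+1$. Its first two moments are $Q_v+1$ and $(Q_v+1)(Q_v+2)$. Averaging over these variables recovers $\hat\omega$, so by Jensen's inequality the replacement cannot decrease the second moment. On one register, Fact 1 gives

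$$\mathbb E\sum_bP\otimes(RP-I)^{\otimes2}=\sum_{\pi\in S_3}\pi-[I+(12)]-[I+(13)]+I=\tau+\zeta+\zeta^{-1}.$$

Take the tensor product over registers and pair it with $\omega\otimes A\otimes A$. ∎

**Lemma 3 (Contraction bound).** For $\sigma\in S_3$, let $\mathrm{fix}(\sigma)$ count its fixed points in $\{2,3\}$. For registers of dimensions $D_v$, any state $\rho$, and any operator $O$,

$$\Big|\operatorname{Tr}\Big[\Big(\bigotimes_v\sigma_v\Big)(\rho\otimes O\otimes O)\Big]\Big|\le\|O\|_2^2\prod_vD_v^{\mathrm{fix}(\sigma_v)/2}.$$

*Proof.* A copy fixed by $\sigma_v$ is partially traced over $v$. For a copy of $O$, this multiplies the Frobenius norm by at most $\sqrt{D_v}$. Every reduced state of $\rho$ has Frobenius norm at most one.

Each remaining index joins two different tensors. After grouping indices, the expression has the form $\operatorname{Tr}(M_1M_2M_3)$, where the $M_i$ are reshapings of the three reduced operators. Its modulus is at most $\prod_i\|M_i\|_2$. ∎

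## Appendix C: Gaussian tensor networks

We remove one link at a time. The required estimate is convexity in the inverse bond dimension.

**Lemma 4.** Fix finitely many $\lambda_j>0$. For $u>0$, let $X_u=u\sum_j\lambda_j\Gamma_j$, where the $\Gamma_j$ are independent Gamma variables of shape $1/u$ and scale one. Let $X_0=\sum_j\lambda_j$. Then $u\mapsto\mathbb E\sqrt{X_u}$ is convex on $[0,\infty)$.

*Proof.* Let $\Lambda(t)=\sum_j\ln(1+\lambda_jt)$, so that $\mathbb Ee^{-tX_u}=e^{-\Lambda(ut)/u}$. Take expectations in the identity $\sqrt X=\pi^{-1/2}\int_0^\infty Xe^{-tX}t^{-1/2}dt$, and substitute $y=\Lambda(ut)/u$. This gives

$$\mathbb E\sqrt{X_u}=\frac1{\sqrt\pi}\int_0^\infty g(uy)\,y^{-1/2}e^{-y}\,dy,\qquad g(y):=\sqrt{\frac y{\Lambda^{-1}(y)}}.$$

The formula also holds at $u=0$, with the continuous extension $g(0)=\sqrt{X_0}$. It therefore suffices to show that $g$ is convex.

For $y=\Lambda(t)>0$, define

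$$x_j=\frac{\lambda_jt}{1+\lambda_jt},\qquad A=\sum_jx_j=t\Lambda'(t),\qquad\beta=\frac{\sum_jx_j^2}{A},\qquad r=\frac Ay.$$

Then $0<\beta<1$, $2(\ln g)'=1/y-1/A$, and $dA/dy=1-\beta$. Differentiating again gives

$$2A^2\,\frac{g''}{g}=1-\beta-r^2+\frac{(1-r)^2}2=\frac{4-2\beta-(1+r)^2}{2}.\tag{C1}$$

The function $\varphi(s)=-\ln(1-s)/s$ is convex on $(0,1)$, since its power series has positive coefficients. Hence $1/r=\sum_j(x_j/A)\varphi(x_j)\ge\varphi(\beta)$, and

$$r\le\frac1{\varphi(\beta)}=\int_0^1(1-\beta)^s\,ds\le1-\xi,\qquad\xi:=\frac\beta2+\frac{\beta^2}{12}+\frac{\beta^3}{24}.$$

The last step truncates the binomial series, whose nonconstant terms are nonpositive for $0\le s\le1$. Finally,

$$\xi^2\le\beta^2\Big(\frac12+\frac\beta8\Big)^2\le\frac{\beta^2}3+\frac{\beta^3}6=4\xi-2\beta.$$

Thus $(1+r)^2\le(2-\xi)^2\le4-2\beta$, and Eq. (C1) is nonnegative. ∎

*Proof of Proposition 1.* We use induction on the number of links, allowing loops and parallel links. With no links, $z_G$ is a product of independent standard complex Gaussians, so $\mathbb E|z_G|=q_*^{|V|}=Z_{q_*}$.

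Contracting a loop with weight $\chi^{-1/2}$ turns a standard Gaussian tensor into another one. Deleting a loop therefore changes neither side.

Now let $e$ join two distinct vertices, and write $\chi=\chi_e$. Slice their tensors along $e$ into independent standard Gaussian vectors $w_i$ and $w_i'$. Then

$$z_G=\chi^{-1/2}\sum_{i=1}^\chi w_i^{\mathsf T}Mw_i',$$

where the matrix $M$ depends only on the other tensors. It includes the contractions along all other links.

Condition on $M\neq0$, and let $\lambda_j$ be its nonzero squared singular values. Given the $w_i'$, the number $z_G$ is Gaussian with variance $\chi^{-1}\sum_i\|Mw_i'\|^2$. This variance has the law of $X_{1/\chi}$.

Deleting $e$ corresponds to setting $\chi=1$. Merging its endpoints corresponds to pairing $M$ with a single standard Gaussian matrix, which gives variance $\|M\|_2^2=X_0$. The conditional means of $|z_G|$, $|z_{G-e}|$, and $|z_{G/e}|$ are therefore $q_*\mathbb E\sqrt{X_u}$ at $u=1/\chi$, $1$, and $0$. All three vanish if $M=0$. Lemma 4 gives

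$$\mathbb E|z_G|\le\frac1\chi\,\mathbb E|z_{G-e}|+\Big(1-\frac1\chi\Big)\mathbb E|z_{G/e}|.$$

Conditioning on whether $e$ is cut shows that $Z_{q_*}$ satisfies the same recursion with equality. ∎

## Appendix D: Proof of Theorem 1

Let $\mathcal H_v$ be the data space of node $v$, and let $\mathcal K_v$ hold its halves of the Bell pairs. Let $|\Phi\rangle\in\bigotimes_v\mathcal K_v$ be the state of all the pairs, and write $\Phi=|\Phi\rangle\langle\Phi|$.

### 1. Upper bound

Apply Lemma 2 to the registers $\mathcal H_v\otimes\mathcal K_v$, with $\omega=\rho\otimes\Phi$ and $A=O_0\otimes\Phi$. The estimator

$$\hat o=\operatorname{Tr}(O)/d+\operatorname{Tr}(A\hat\omega)$$

is unbiased.

Each term in Lemma 2 factors into a data part and a Bell part. No element of $\mathcal L$ fixes $2$ or $3$, so Lemma 3 bounds the data part by $\|O_0\|_2^2$. A link $e=uv$ contributes

$$\chi_e^{-3}\operatorname{Tr}(\pi_u\pi_v^{-1})\le\chi_e^{-\mathbf 1\{\pi_u\ne\pi_v\}}.$$

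Equation (B1) now gives $\operatorname{Var}[\hat o]\le Z_3\|O_0\|_2^2$.

### 2. Reduction of LOCC to a Gaussian network

**Lemma 5.** Fix the shared randomness. Every network measurement has a rank-one refinement $\{|\phi_h\rangle\langle\phi_h|\}$ on $\bigotimes_v\mathcal H_v$ with the following properties.

(a) The reduced operator of each $\phi_h$ on $\mathcal H_v$ has rank at most $2^{\deg v}$.

(b) Let $a=\bigotimes_va_v$, where the $a_v$ are independent uniform unit vectors in arbitrary nonzero subspaces $L_v\subseteq\mathcal H_v$. Then

$$\sum_h\big(\mathbb E|\langle a|\phi_h\rangle|\big)^2\le Z_{q_*}^2\prod_v\Big(1+\frac1{\dim L_v}\Big).$$

*Proof.* The protocol is a finite tree. Each partial transcript $h$ has a product effect $\bigotimes_vE_v^h$, where $E_v^h\succeq0$ acts on $\mathcal H_v\otimes\mathcal K_v$. At the root, all factors are identities. The children of $h$ differ from $h$ at a single node, where their factors sum to that of $h$.

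Extend the tree by splitting each final factor into rank-one terms, one node at a time. At a leaf, $E_v^h=|y_v\rangle\langle y_v|$. The effect on the data is then $|\phi_h\rangle\langle\phi_h|$, with

$$|\phi_h\rangle=(I\otimes\langle\Phi|)\bigotimes_v|y_v\rangle.$$

Its support on $\mathcal H_v$ lies in that of $y_v$, whose dimension is at most $\dim\mathcal K_v$. This proves (a).

Let $\Pi_v$ project onto $L_v$, and set $\Sigma_v^h=\operatorname{Tr}_{\mathcal H_v}[(\Pi_v\otimes I)E_v^h(\Pi_v\otimes I)]$. Define

$$F(h)=\mathbb E\,\Big|\langle\Phi|\bigotimes_v|w_v\rangle\Big|,$$

where the $w_v$ are independent circular complex Gaussian vectors with covariances $\Sigma_v^h$.

Suppose node $v$ acts at $h$. Given the other vectors, the amplitude is $\langle y|w_v\rangle$ for a random vector $y$ whose law is the same for $h$ and its children $h'$. Put $Y_{h'}=\langle y|\Sigma_v^{h'}|y\rangle$. Convexity of the Euclidean norm gives

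$$\sum_{h'}F(h')^2=q_*^2\sum_{h'}\big(\mathbb E\sqrt{Y_{h'}}\big)^2\le q_*^2\Big(\mathbb E\sqrt{\textstyle\sum_{h'}Y_{h'}}\Big)^2=F(h)^2.$$

At the root, $\Sigma_v=(\dim L_v)I$. Summing down the tree and applying Proposition 1,

$$\sum_{\text{leaves }h}F(h)^2\le(\mathbb E|z_G|)^2\prod_v\dim L_v\le Z_{q_*}^2\prod_v\dim L_v.$$

At a leaf, we may take $|w_v\rangle=(\langle g_v|\otimes I)|y_v\rangle$, with $g_v$ standard Gaussian in $L_v$. The norm and direction of $g_v$ are independent, so

$$F(h)=\mathbb E|\langle a|\phi_h\rangle|\prod_v\mathbb E\|g_v\|.$$

In dimension $D$, Hölder's inequality gives $(\mathbb E\|g\|)^2\ge(\mathbb E\|g\|^2)^3/\mathbb E\|g\|^4=D^2/(D+1)$. This proves (b). ∎

### 3. Lower bound

Refining a measurement cannot increase its Frobenius constant, so we use the refinement of Lemma 5. Sums over $h$ below include the average over shared randomness. Define

$$B(a,b)=\sum_h|\langle a|\phi_h\rangle|\,|\langle\phi_h|b\rangle|.\tag{D1}$$

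Draw $a$ and $b$ independently as in Lemma 5, with $L_v=\mathcal H_v$. Then $\mathbb EB(a,b)\le B_0:=e^\eta Z_{q_*}^2$. Fix a pair with $B(a,b)\le B_0$. We may assume $B_0<1$, since otherwise the claim is trivial. Completeness of the measurement gives $|\langle a|b\rangle|\le B_0$.

Choose the phase of $b$ so that $\operatorname{Re}\langle a|b\rangle=0$. Then $\psi_\pm=(a\pm b)/\sqrt2$ are unit vectors. Let

$$O=|\psi_+\rangle\langle\psi_+|-|\psi_-\rangle\langle\psi_-|=|a\rangle\langle b|+|b\rangle\langle a|.$$

This operator is traceless, and $\gamma:=\|O\|_2^2=2-2|\langle a|b\rangle|^2\ge2(1-B_0^2)$. Its expectations in $\psi_\pm$ are $\pm\gamma/2$. The outcome distributions $p_\pm$ of these states satisfy $\sum_h|p_+-p_-|\le2B_0$.

If an unbiased estimator $\hat o$ satisfies Eq. (1), the Cauchy–Schwarz inequality gives

$$\gamma^2=\Big(\sum_h(p_+-p_-)\hat o\Big)^2\le\Big(\sum_h|p_+-p_-|\Big)\Big(\sum_h(p_++p_-)\hat o^2\Big)\le2B_0\Big(2C\gamma+\frac{\gamma^2}2\Big).$$

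Therefore

$$C\ge\frac{(1-B_0)(1-B_0^2)}{2B_0}\ge\frac1{2B_0}-1.\qquad∎$$

## Appendix E: Proof of Theorem 2

Refine every measurement as in Lemma 5. Split each $\mathcal H_v$ into orthogonal halves $\mathcal H_v^0\oplus\mathcal H_v^1$. Draw product vectors $a$ and $b$ whose factors are independent and uniform in $\mathcal H_v^0$ and $\mathcal H_v^1$, respectively. The states $\psi_\pm=(a\pm b)/\sqrt2$ are orthogonal. Let $\rho_0$ be their equal mixture, which is also the equal mixture of $a$ and $b$.

Let $B_t$ denote Eq. (D1) for the measurement selected at step $t$. At that step, the outcome distributions of $\psi_\pm$ are each within total variation distance $B_t/2$ of that of $\rho_0$. Replacing the copies by $\rho_0$ one at a time bounds the distance between the two transcripts by

$$\sum_{t=1}^T\mathbb E_{\rho_0}B_t(a,b),$$

where earlier outcomes are generated from $\rho_0$. It suffices to show that each term, averaged over $a$ and $b$, is at most $Z_{q_*}^2+o(1)$. Here $o(1)$ tends to zero as $\min_vD_v\to\infty$, uniformly over protocols.

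Generate each copy of $\rho_0$ by choosing $a$ or $b$ with a fair coin. Condition on the coins, the shared randomness, and the earlier outcomes $\phi_i$. This fixes the measurement at step $t$. The vectors $a$ and $b$ remain independent. The law of $a$ is reweighted by $\prod_i|\langle\phi_i|a\rangle|^2$, where the product runs over the $j\le T$ earlier copies equal to $a$.

By Lemma 5(a), this weight depends on $a_v$ only through its component in a subspace $R_v\subset\mathcal H_v^0$ of dimension at most $T2^{\deg v}$. It is homogeneous of degree $2j$ in that component. Let $L_v$ be the orthogonal complement of $R_v$ in $\mathcal H_v^0$. Two facts follow.

- The normalized components $a_v'$ of $a_v$ in $L_v$ are still independent and uniform.
- The squared norm of the component in $R_v$ has law $\mathrm{Beta}(\dim R_v+j,\dim L_v)$, or vanishes if $R_v=0$. Its mean is at most $2T(2^{\deg v}+1)/D_v$.

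Hence $a'=\bigotimes_va_v'$ satisfies $\mathbb E\|a-a'\|=o(1)$. Define $b'$ in the same way.

By the Cauchy–Schwarz inequality, $B_t$ is $1$-Lipschitz in each unit-vector argument. Another application of Cauchy–Schwarz, together with Lemma 5(b), gives

$$\mathbb EB_t(a,b)\le\sum_h\mathbb E|\langle a'|\phi_h\rangle|\;\mathbb E|\langle\phi_h|b'\rangle|+o(1)\le Z_{q_*}^2+o(1).$$

Some fixed pair $a,b$ does at least as well as the average. ∎

## Appendix F: Proof of Theorem 3

### 1. Averaging a first-layer gate

For an expansion $K=\sum_{\sigma\in S_3}k_\sigma\sigma$ on a register of dimension $D$, define its *cost* as $\sum_\sigma|k_\sigma|D^{\mathrm{fix}(\sigma)/2}$. This is the weight that appears in Lemma 3.

**Lemma 6.** Split a block of qubits into three possibly empty parts, of dimensions $1/a$, $1/p$, and $1/r$. Let $u=apr=1/D$, and let $K=\tau\otimes\zeta\otimes\zeta^{-1}$ on these parts. The Clifford average $\bar K=\mathbb E\,U^{\dagger\otimes3}KU^{\otimes3}$ has an expansion of cost at most

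$$pr+ar+ap+7u.$$

If only one part is nonempty, it has an expansion of cost one.

*Proof.* If only one part is nonempty, then $\bar K=K$, and both claims hold. Otherwise $D\ge4$.

The Clifford group is a unitary $3$-design [14]. Thus $\bar K$ is the orthogonal projection of $K$ onto the span of $S_3$, for the inner product $\langle\sigma,K\rangle=D^{-3}\operatorname{Tr}(\sigma^{-1}K)$. Distinct permutations have inner product $u$ if their parities differ, and $u^2$ otherwise. Applying this rule to each of the three parts gives:

| $\sigma$ | $I$ | $\zeta$ | $\zeta^{-1}$ | $\tau$ | $(12),(13)$ |
|---|---|---|---|---|---|
| $\langle\sigma,K\rangle$ | $upr$ | $ar^2$ | $ap^2$ | $pr$ | $a^2pr$ |

We claim that

$$\bar K=X\zeta+Y\zeta^{-1}+W\tau+t\big[(12)+(13)+\tau-2u(I+\zeta+\zeta^{-1})\big],\tag{F1}$$

where

$$X=\frac{ar^2(1-p^2)}{1-u^2},\quad Y=\frac{ap^2(1-r^2)}{1-u^2},\quad W=\frac{pr(1-a^2)}{1-u^2},\quad t=\frac{ua(1-p^2)(1-r^2)}{(1-u^2)(1-4u^2)}.$$

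The bracket in Eq. (F1) has inner product $1-4u^2$ with each odd permutation, and $u(1-4u^2)$ with each even one. Direct substitution gives

$$u(X+Y)+W+t(1-4u^2)=pr.$$

In the order of the table, the inner products of the right side of Eq. (F1) are therefore

$$upr,\quad upr+(1-u^2)X,\quad upr+(1-u^2)Y,\quad pr,\quad pr-(1-u^2)W.$$

These agree with the table, which proves Eq. (F1).

Since $a,p,r\ge u$, we have $X\le ar^2$, $Y\le ap^2$, and $W\le pr$. If $p=1$ or $r=1$, then $t=0$ and the lemma follows.

Otherwise $p,r\le1/2$, so $r\ge2u$ and $t\le ua$. The bracket has cost $3+4u+2\sqrt D\le4+2\sqrt D$. The total cost is thus at most

$$a\big(p^2+r^2+2\sqrt{pr}\big)+pr+4u.$$

It remains to show that $p^2+r^2+2\sqrt{pr}\le p+r+3pr$. This is equivalent to

$$(\sqrt p-\sqrt r)^2\big[(\sqrt p+\sqrt r)^2-1\big]\le pr.$$

The inequality is immediate if $p=r$ or $\sqrt p+\sqrt r\le1$. Since $p$ and $r$ are powers of two, the only other cases are $\{p,r\}=\{\frac12,\frac14\}$ and $\{\frac12,\frac18\}$. In both, the left side is below $0.02$ and $pr\ge1/16$. ∎

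### 2. Upper bound

Condition on $U_1$. Apply Lemma 2 to the second-layer blocks, with $\omega=U_1\rho U_1^\dagger$ and $A=U_1O_0U_1^\dagger$. This shows that Eq. (5) is unbiased. Since $\operatorname{Tr}\hat\rho=1$, only $O_0$ contributes to the variance.

Next average over $U_1$. For fixed labels $\pi_g\in\mathcal L$, each first-layer block $f$ carries an operator of the form in Lemma 6. Let $\nu_f(\pi)$ be the cost of its average. Lemma 3 gives

$$\operatorname{Var}[\hat o]\le\|O_0\|_2^2\sum_\pi\prod_f\nu_f(\pi),\tag{F2}$$

and Lemma 6 states that

$$\nu_f(\pi)\le\sum_{\pi_f\in\mathcal L}\ \prod_{e=fg}\chi_e^{-\mathbf 1\{\pi_f\ne\pi_g\}}+7\prod_{e\ni f}\chi_e^{-1}.$$

Expand over cut sets as in Eq. (B1). The last term contributes exactly when all links at $f$ are cut. An isolated first-layer block therefore receives weight $3+7$, and every other cluster receives weight $3$. The sum in Eq. (F2) is at most $Z_{10}$, and Lemma 1 completes the proof of (i).

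### 3. Lower bound

Choose one link $\alpha(g)$ at each second-layer block $g$. Let $G_\alpha$ be the graph obtained by contracting these links, so that its nodes are the first-layer blocks.

The circuit is a network measurement on $G_\alpha$. Each node applies its first-layer gate. The qubits of $g$ are then teleported to the node selected by $\alpha(g)$, using $s_e$ Bell pairs for each other link $e$ at $g$. That node applies $U_g$ and measures.

Write $\eta=\eta_1+\eta_2$ for the contributions of the two layers. By Theorem 1, the Frobenius constant $C$ satisfies

$$2(C+1)\ge e^{-\eta_1}(4/\pi)^{\kappa_{3/4}(G_\alpha)}.$$

Since $4/\pi<e$, it suffices to find $\alpha$ with

$$\kappa_{3/4}(G_\alpha)\ge\kappa_{1/4}(G)-\eta_2.\tag{F3}$$

Let $p_e=3/(4\chi_e)$, and cut each link of $G$ with probability $p_e/3$. Whenever a second-layer block is isolated, restore one of its links uniformly at random. Each restoration removes one cluster, so the mean number of clusters is now at least $\kappa_{1/4}(G)-\eta_2$. Choose $\alpha(g)$ uniformly among the uncut links at $g$. The whole construction is independent across different $g$.

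Let $g$ have $\Delta$ links, and put $o_e=p_e/(3-p_e)\le1/7$. For $e\notin J$, the probability that its cut set is $J$ and $\alpha(g)=e$ is proportional to

$$\frac{\prod_{j\in J}o_j}{\Delta-|J|}\Big(1+\frac{o_e}\Delta\,\mathbf 1\{|J|=\Delta-1\}\Big).$$

Adding a link $j\ne e$ to $J$ multiplies this weight by at most

$$2\cdot\tfrac87\,o_j\le3o_j\le\frac{p_j}{1-p_j}.$$

Thus, given $\alpha$ and all other links, $j$ is cut with probability at most $p_j$. The links $\alpha(g)$ are uncut. The coupling of Appendix B gives $\mathbb E[N\mid\alpha]\le\kappa_{3/4}(G_\alpha)$. Averaging shows that some $\alpha$ satisfies Eq. (F3). ∎

## Appendix G: Applications of the percolation law

### 1. Rings

*Proof of Corollary 1.* Let $\varepsilon=2^{-k/2}\le1/16$. By Lemma 6, a first-layer block has cost one if its two neighbors carry the same label. Otherwise its cost is at most $w=2\varepsilon+8\varepsilon^2\le5\varepsilon/2$.

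A ring with $m_i$ blocks per layer therefore contributes to Eq. (F2) a factor of at most

$$(1+2w)^{m_i}+2(1-w)^{m_i}\le2+e^{5m_i\varepsilon}.$$

The left side is the trace of the $m_i$-th power of the $3\times3$ matrix with diagonal entries $1$ and other entries $w$. Multiplying over rings and using $\sum_im_i\varepsilon=x$ proves the upper bounds.

For the lower bound, perform each second-layer gate at its left neighbor. The resulting network consists of $\ell$ cycles, with $n/k$ links of size $k/2$ in total. It has $\eta=x\varepsilon\le x/16$. The number of clusters is at least $\ell$, and also at least the number of cut links. Hence

$$Z_{q_*}\le\min\{q_*^\ell,\ e^{-(1-q_*)x}\}.$$

Equation (3) gives

$$\ln[2(C+1)]\ge\max\Big\{\ell\ln\frac4\pi-\frac x{16},\ \Big(2-\sqrt\pi-\frac1{16}\Big)x\Big\}\ge\frac{\ell+x}{13}.$$

The last step averages the two entries with weights $1/3$ and $2/3$. ∎

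In any cycle or tree, $N$ is likewise at least the number of cut links. For $\eta\le1$, bounded $C(G)$ then forces $\sum_e2^{-s_e}=O(1)$. By convexity, $\sum_es_e\ge m\log_2m-O(m)$.

### 2. Square lattices

**Lemma 7.** Let $G$ be a square lattice on a torus with $m$ vertices, whose dual has no cycle shorter than four. If every link has size $s$, then

$$\kappa_\theta(G)\le1+16m\,(3\theta2^{-s})^4.$$

*Proof.* Since $G$ is connected, the edge boundaries of all clusters but one are linearly independent over $\mathbb F_2$. Each boundary is a sum of simple dual cycles made of cut links. Hence $N-1$ is at most the number of such cycles.

There are at most $m3^j$ simple dual cycles of length $j$. With $y=3\theta2^{-s}\le1/2$, this gives $\kappa_\theta\le1+m\sum_{j\ge4}y^j\le1+2my^4$. If $y>1/2$, use $N\le m\le16my^4$. ∎

*Proof of Corollary 3.* The overlap graph is a square lattice as in Lemma 7, with $2n/k$ vertices and links of size $k/4$. Thus $\kappa_{10}\le1+O(n/(k2^k))$, and Theorem 3(i) applies. ∎

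### 3. The number of Bell pairs

**Fact 2 (Janson's inequality [15]).** Select the elements of a finite set independently. Let $X=\sum_vI_v$, where $I_v$ indicates that every element of a set $A_v$ is selected. Let $\bar\Delta=\sum\mathbb E[I_uI_v]$, summed over ordered pairs with $u=v$ or $A_u\cap A_v\ne\emptyset$. Then, for $t\ge0$,

$$\Pr[X\le\mathbb EX-t]\le e^{-t^2/(2\bar\Delta)}.$$

*Proof of Corollary 2.* The upper bound follows from Eq. (4) and Lemma 7 with $s=b/4$.

For the lower bound, let $X\le N$ count the isolated nodes. By convexity,

$$\mu:=\mathbb EX=\sum_v2^{-\deg v}\ge m2^{-b}.$$

Suppose $u$ and $v$ share $s_{uv}\ge1$ Bell pairs, and $\deg u\le\deg v$. Both are isolated with probability

$$2^{-\deg u-\deg v+s_{uv}}\le2^{-2\deg u}\,2^{s_{uv}}.$$

Summing over the neighbors of $u$ gives $\sum_v2^{s_{uv}}\le2^{\deg u}$, because $2^i+2^j\le2^{i+j}$ for $i,j\ge1$. Charge each adjacent pair to an endpoint of smaller degree. The unordered pairs then contribute at most $\mu$ in total, so $\bar\Delta\le3\mu$.

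Fact 2 with $t=\mu/2$ now gives

$$Z_{q_*}\le\Pr[X\le\mu/2]+q_*^{\mu/2}\le2e^{-\mu/24}.$$

Substituting this into Eq. (3), with $\eta\le1$, proves the claim. ∎
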